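\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\title[The continuous counterpart of DCBO]{The Continuous Counterpart of Discrete Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{60H10, 60J55, 65C30, 65K10}
\keywords{Consensus-based optimization, zero-temperature limit, uniqueness in law, triple collisions, local time}

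\begin{abstract}
Discrete consensus-based optimization (DCBO) uses the best agent in place of the softmin consensus point of CBO. Byeon, Ha and Won introduced it as a model with no continuous counterpart. We prove that for isotropic noise a counterpart exists. It is a stochastic differential equation whose diffusion coefficient is both degenerate and discontinuous. It is well posed in law for any number of agents, any dimension $d\ge2$, any drift and noise intensities, and a class of objectives that includes all $C^3$ Morse functions. It is the limit of CBO as the step size tends to zero and the inverse temperature tends to infinity, at arbitrary relative speeds. The key fact is that three agents are never simultaneously best, which we derive from the negative type of squared Euclidean distances. In the limit, the decrease of the best value is a local time. For objectives of quadratic growth with a unique global minimizer, we deduce that the discretization error of CBO vanishes in law uniformly in both the temperature and the number of agents.
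\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

We consider the search for a global minimizer of a non-convex function $f:\bbr^d\to\bbr$,
\[
	\min_{x\in\bbr^d}f(x),
\]
by \emph{consensus-based optimization} (CBO) \cite{PTTM,CCTT}. With $N$ agents, step size $h>0$ and isotropic noise, the implemented algorithm is
\begin{equation}\label{iter}
	x^i_{n+1}=x^i_n+\lambda h\,(p_n-x^i_n)+\sigma\sqrt h\,\|p_n-x^i_n\|\,\eta^i_n,
	\qquad p_n=p^\beta(x^1_n,\dots,x^N_n).
\end{equation}
Here $\lambda,\sigma>0$, the $\eta^i_n$ are independent standard Gaussian vectors, and the consensus point of a configuration $\bx=(x^1,\dots,x^N)$ is the ``softmin''
\[
	p^\beta(\bx)=\frac{\sum_ix^ie^{-\beta f(x^i)}}{\sum_ie^{-\beta f(x^i)}},\qquad 0\le\beta<\infty .
\]
Much of the theory concerns the stochastic differential equation (SDE) obtained as $h\to0$, or its mean-field limit. Good performance calls for large $\beta$ and large $N$. However, the local Lipschitz constant of $p^\beta$ is unbounded in $\beta$. The usual error estimates therefore do not say whether the SDE describes the algorithm in the regime where it is run.

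Byeon, Ha and Won \cite{BHW} responded to this gap by setting $\beta=\infty$, so that $p_n$ is the position of the best agent. The isotropic version of their \emph{Discrete CBO} (DCBO) is \eqref{iter} with this choice; in their notation, $\bar\gamma^1=\lambda h$ and $\bar\gamma^2=\sigma\sqrt{dh}$. They argue that DCBO is not the discretization of an SDE or of a mean-field equation, because the ``hardmin'' is discontinuous and is hard to define on a continuum \cite[Sections 1 and 2.2]{BHW}.

The goal of this paper is to show that both continuous models exist, and that they close the gap. We use the following terms.

\begin{definition}[Leader and ties]
Let $\cI(\bx)=\{i\mid f(x^i)=\min_jf(x^j)\}$. The \emph{leader} is the agent $\min\cI(\bx)$, and $p^\infty(\bx)$ is its position. We say that $\bx$ is a \emph{tie} if $|\cI(\bx)|\ge2$, and a \emph{triple tie} if $|\cI(\bx)|\ge3$.
\end{definition}

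The candidate for a continuous model is the \emph{hardmin equation}
\begin{equation}\label{hard}
	dX^i_t=\lambda\big(p^\infty(X_t)-X^i_t\big)dt+\sigma\|p^\infty(X_t)-X^i_t\|\,dW^i_t,\qquad i\in[N].
\end{equation}
It is degenerate everywhere, since the leader does not move. Its coefficients jump at a tie, since the two best agents may be far apart. Our results are summarized as follows.

\begin{theorem}[Informal summary]\label{T1}
Let $d\ge2$, $N\ge2$ and $\lambda,\sigma>0$. Suppose that $f$ is continuous, and is $C^3$ with non-zero gradient outside a closed polar set. Let the initial positions be i.i.d.\ with a density and a finite fourth moment.
\begin{enumerate}
	\item Equation \eqref{hard} has a weak solution, and its law is unique.
	\item Almost surely no triple tie occurs. The total decrease of the best value is one quarter of the local time at zero of the gap between the two best values.
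	\item As $(h,\beta)\to(0,\infty)$ in any manner, the iterates \eqref{iter} converge in law to \eqref{hard}. This covers DCBO $(\beta=\infty)$ and the CBO equation $(h=0)$.
	\item Suppose in addition that $f$ has quadratic growth and a unique global minimizer $x^*$. On each bounded time interval, the discretization error in law tends to zero with $h$, uniformly over all $\beta\in[0,\infty]$ and all $N\ge2$. As $(h,\beta,N)\to(0,\infty,\infty)$ in any manner, the consensus point tends to $x^*$.
\end{enumerate}
\end{theorem}

The precise statements are Proposition \ref{P:loc} and Theorems \ref{T:triple}, \ref{T:main}, \ref{T:mf} and \ref{T:unif}.

The paper makes three contributions. First, it constructs the zero-temperature limit of finite-particle CBO. The difficulty is uniqueness, which for measurable diffusion coefficients can fail even under uniform ellipticity \cite{Nad}. Second, it gives a mechanism that excludes ties of every order $k\ge3$, however unequal the variances of the agents are. The variance of $f(X^j)$ under the leader $\ell$ is a row multiple of the matrix $\|X^j-X^\ell\|^2$, and we turn the negative type of this matrix into a barrier function. Third, it shows that one step size serves for all temperatures and swarm sizes. The results concern isotropic noise only, and they give convergence without a rate.

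Section \ref{sec:2} reviews earlier work and sets up the model. Section \ref{sec:3} excludes triple ties. Section \ref{sec:4} proves well-posedness and convergence for fixed $N$. Section \ref{sec:5} treats large swarms and global optimization, and Section \ref{sec:6} concludes.

\medskip
\textbf{Notation and assumptions.} Throughout, $d,N\ge2$ and $\lambda,\sigma>0$. We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. The $W^i$ are independent Brownian motions in $\bbr^d$, and ``solution'' means weak solution. Positive constants $c,C$ may change from line to line. For a continuous real semimartingale $Y$, its local time at zero is
\[
	L_t(Y)=\lim_{\varepsilon\searrow0}\frac1\varepsilon\int_0^t\mathbf 1_{\{0\le Y_s<\varepsilon\}}\,d\langle Y\rangle_s .
\]
We use the Tanaka and occupation formulas and Girsanov's theorem as in \cite{RY}. We also use that a continuous local martingale in $\bbr^d$ with covariation matrix $A_tI_d$ is a Brownian motion run with the clock $A_t$.

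\section{Preliminaries}\label{sec:2}

In this section, we describe the closest earlier results and state our conditions.

\subsection{Previous results}
Three lines of work are relevant.

\begin{enumerate}
\item \emph{CBO at a fixed temperature.} The mean-field equation was studied in \cite{CCTT}, and the mean-field limit was proved by compactness in \cite{HQ}. Mean-square convergence of the Euler scheme for fixed $\beta$ is proved in \cite{KST}. The global convergence bound of \cite{FKR} contains a discretization term whose constant grows with $N$. As noted in \cite[Section 2.1]{BHW}, that bound becomes void when $N$ grows and $h$ is fixed. Direct analyses in discrete time include \cite{KHJK,BM,HHK}; the best agent already appears as a consensus point in \cite{KHJK}.

\item \emph{Hard selection in the drift.} The closest work is that of Bianchi, Dragomir and Yesbay \cite{BDY}, on momentum-free particle swarm optimization with constant additive noise. For $d\ge2$ and coercive $f\in C^2$ with isolated critical points, they show that every small-step limit point solves an SDE with the exact personal and global best in its drift. They pass to the limit in the time integral of the best position, and they use Girsanov's theorem and polarity to show that ties occupy no time. We use both devices. With additive noise, a change of measure removes the interaction. In \eqref{hard} the interaction remains in the diffusion coefficient.

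\item \emph{Rank-based diffusions.} Bass and Pardoux \cite{BP} proved uniqueness in law for non-degenerate coefficients that are constant on polyhedra. Two particles with constant, possibly degenerate, variances are treated in \cite{FIKP}, and degenerate three-particle systems in \cite{IK}. State-dependent systems are considered in \cite{GK}. The plan of gluing two-particle problems up to the first triple collision comes from this literature \cite{IKS}. Triple collisions do occur for some variances \cite{BP,Sar,IK}, and harmonic barriers for deciding whether a corner is hit go back to \cite{VW}. These results do not cover \eqref{hard}, where the variances depend on the positions and on the identity of the leader, and their ratios are unbounded.
\end{enumerate}

\subsection{The model}
Put $[t]_h=h\lfloor t/h\rfloor$ for $h>0$, and $[t]_0=t$. For $h\ge0$ and $\beta\in[0,\infty]$, consider
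\begin{equation}\label{model}
	dX^i_t=\lambda\big(P_t-X^i_{[t]_h}\big)dt+\sigma\big\|P_t-X^i_{[t]_h}\big\|\,dW^i_t,
	\qquad P_t=p^\beta(X_{[t]_h}).
\end{equation}
For $h>0$ this is the continuous interpolation of \eqref{iter}. For $(h,\beta)=(0,\infty)$ it is \eqref{hard}.

A closed set is \emph{polar} if Brownian motion started outside it almost surely never hits it. Since $d\ge2$, closed countable sets are polar. The following condition is in force throughout.

\medskip
\textbf{Condition A.} The function $f$ is continuous. There is a closed polar set $\Sigma$ such that $f$ is $C^3$ and $\nabla f\ne0$ on $\bbr^d\setminus\Sigma$.
\medskip

Every $C^3$ function with isolated critical points qualifies, for instance the Rastrigin and Styblinski--Tang functions. Define
\begin{align*}
	\cG&=\{\bx\mid x^1,\dots,x^N\text{ are distinct and lie outside }\Sigma\},\\
	\cR&=\{\bx\in\cG\mid|\cI(\bx)|\le2\}.
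\end{align*}
Both sets are open. They have full measure, because $\Sigma$ and the level sets of $f$ are null.

The next lemma applies to every solution of \eqref{model} with $h=0$. We allow an inequality in it so that it also applies to limit points.

\begin{lemma}\label{L:null}
Let $X$ be a continuous process with $X_0\in\cG$. Suppose that, for locally bounded progressive processes $\bar P,a_1,\dots,a_N$ and continuous local martingales $M^i$,
\begin{equation}\label{relaxed}
\begin{gathered}
	dX^i=\lambda(\bar P-X^i)\,dt+dM^i,\qquad
	d\langle M^{i,k},M^{j,l}\rangle=\delta_{ij}\delta_{kl}\,a_i\,dt,\\
	a_i\ge\sigma^2\|\bar P-X^i\|^2 .
\end{gathered}
\end{equation}
Then almost surely $X_t\in\cG$ for all $t$, and the values $f(X^i_t)$ are distinct for almost every $t$.
\end{lemma}

\begin{proof}
With the convention $0/0=0$, the local martingale $-\sum_i\int\lambda a_i^{-1}(\bar P-X^i)\cdot dM^i$ has quadratic variation at most $N\lambda^2t/\sigma^2$. On each bounded time interval, its exponential thus defines an equivalent measure under which all $X^i$ are local martingales. Under this measure $X^i$ and $X^i-X^j$ are time-changed Brownian motions. They avoid $\Sigma$ and $\{0\}$, respectively, so $X$ stays in $\cG$.

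For $i\ne j$, it follows that $Y=f(X^i)-f(X^j)$ is a semimartingale with
\[
	d\langle Y\rangle/dt=a_i\|\nabla f(X^i)\|^2+a_j\|\nabla f(X^j)\|^2 .
\]
This is positive, since $a_i+a_j\ge\frac12\sigma^2\|X^i-X^j\|^2>0$. By the occupation formula $d\langle Y\rangle$ does not charge $\{Y=0\}$, so this set of times is Lebesgue null.
\end{proof}

\section{Absence of triple ties}\label{sec:3}

In this section, $X$ is any solution of \eqref{hard} with $X_0\in\cR$, and $\zeta$ is the first time at which $X$ is a triple tie. We first describe the best value before $\zeta$. Then we construct a barrier and prove that $\zeta=\infty$.

\subsection{Progress of the best value}
Let $m_t=\min_if(X^i_t)$, and let $G_t\ge0$ be the difference between the two smallest of the values $f(X^i_t)$.

\begin{proposition}\label{P:loc}
Almost surely, for all $t<\zeta$,
\begin{equation}\label{loc}
	m_t=m_0-\tfrac14L_t(G).
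\end{equation}
In particular, $m$ is non-increasing and $dm$ is carried by the times of ties.
\end{proposition}

\begin{proof}
We can cover $[0,\zeta)$ by countably many stochastic intervals of two kinds. On the first kind, one fixed agent is strictly better than the rest. There $m$ and $L(G)$ are constant. On the second kind, two fixed agents $i,j$ are strictly better than the rest. With $Y^i=f(X^i)$ we then have $m=Y^i-(Y^i-Y^j)^+$, and Tanaka's formula gives
\[
	dm=\mathbf 1_{\{Y^i\le Y^j\}}dY^i+\mathbf 1_{\{Y^i>Y^j\}}dY^j-\tfrac12dL(Y^i-Y^j).
\]
The first two terms vanish, because the leader's coefficients are zero and ties occupy no time. By symmetry we also have $dm=-\frac12dL(Y^j-Y^i)$. On this interval $dL(G)=dL(Y^i-Y^j)+dL(Y^j-Y^i)$, which proves \eqref{loc}.
\end{proof}

\subsection{A barrier from the distance matrix}
Let $K$ be a finite set with $|K|\ge3$. Let $(y^j)_{j\in K}$ be distinct points of $\bbr^d$, and put $D_{j\ell}=\|y^j-y^\ell\|^2$. The matrix $D$ is of negative type \cite{Sch}:
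\begin{equation}\label{neg}
	r^\top Dr=-2\Big\|\sum_jr_jy^j\Big\|^2\le0\qquad\text{whenever }\sum_jr_j=0 .
\end{equation}

\begin{lemma}\label{L:matrix}
There is a symmetric matrix $\Gamma\in\bbr^{K\times K}$ such that
\begin{enumerate}
	\item $v^\top\Gamma v\ge0$ for every $v$ with at least one zero coordinate;
	\item $(D\Gamma D)_{\ell\ell}=0$ for every $\ell\in K$;
	\item the set $J=\{j\mid\Gamma_{jj}>0\}$ has at least three elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $Dr=0$ for some $r\ne0$, and take $\Gamma=rr^\top$. Then (1) and (2) are clear. If $r$ were supported in $\{i,j\}$, then $0=(Dr)_i=D_{ij}r_j$ would give $r_j=0$, and likewise $r_i=0$. This proves (3).

Now suppose that $D$ is invertible, and take $\Gamma=-D^{-1}$. Then $D\Gamma D=-D$, which gives (2). Given $v$ with $v_\ell=0$, set
\[
	r=D^{-1}v,\qquad r'=r-\Big(\sum_jr_j\Big)e_\ell .
\]
Since $e_\ell^\top Dr=v_\ell=0$ and $D_{\ell\ell}=0$, we obtain from \eqref{neg}
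\[
	v^\top\Gamma v=-r^\top Dr=-r'^\top Dr'\ge0 .
\]
This is (1). As $|K|\ge3$, it follows that every $2\times2$ principal submatrix of $\Gamma$ is positive semidefinite. A zero diagonal entry would then force a zero row, contradicting invertibility. Hence $J=K$.
\end{proof}

The matrix $\Gamma$ need not be a covariance matrix, but it becomes one when any index is deleted. This suits our problem, because the gaps to the best value always have a zero coordinate. For $z\in[0,\infty)^K$ put
\[
	|z|=\Big(\sum_{j\in J}z_j^2\Big)^{1/2},\qquad
	F_\ell=\{z\in[0,\infty)^K\mid z_\ell=0,\ |z|>0\},\qquad F=\bigcup_{\ell\in K}F_\ell .
\]
Derivatives on the face $F_\ell$ are taken in the variables $z_j$ with $j\ne\ell$.

\begin{lemma}\label{L:barrier}
Let $g_j>0$ for $j\in K$. There is a continuous function $u:F\to\bbr$ such that $u-\log|z|$ is bounded and the following hold on each face $F_\ell$.
\begin{enumerate}
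	\item The function $u$ is $C^1$, depends only on $(z_j)_{j\in J}$, and satisfies
	\[
		0\le\partial_ju\le C/|z|,\qquad\sum_{j\ne\ell}z_j\partial_ju=1 .
	\]
	\item The derivative $\partial_{jk}u$ exists and is continuous where $z_j,z_k>0$, and
	\[
		|\partial_{jj}u|\le Cz_j^{-1/2}|z|^{-3/2}.
	\]
	\item In the relative interior of $F_\ell$, we have $\sum_{j\ne\ell}g_j^2D_{j\ell}\,\partial_{jj}u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\ell$. By Lemma \ref{L:matrix}(1), there is a centered Gaussian vector $(\xi_j)_{j\ne\ell}$ with covariance $(\Gamma_{jk})_{j,k\ne\ell}$. Let $\omega_j=\sqrt{\xi_j}/g_j$, where the square root of a negative number lies on the positive imaginary axis. Note that $\omega_j=0$ for $j\notin J$. Define
\[
	H(z)=\sum_{j\ne\ell}z_j\omega_j\in\mathbb C,\qquad u(z)=\bbe\log|H(z)|,\qquad z\in F_\ell .
\]
On $F_\ell\cap F_{\ell'}$ only $(\xi_j)_{j\ne\ell,\ell'}$ enters, and its law is the same in the two constructions. The definitions on different faces therefore agree.

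Each $\omega_j$ lies on the non-negative real or imaginary axis, so $|H|^2\ge\sum_jz_j^2|\omega_j|^2$. Let $\omega_-$ and $\omega_+$ be the smallest and largest of $|\omega_j|$ over $j\in J\setminus\{\ell\}$, and put $R=\omega_+/\omega_-$. Then
\begin{equation}\label{Hbound}
	\omega_-|z|\le|H|\le|K|\,\omega_+|z|,\qquad
	\Big|\frac{\omega_j}H\Big|\le\min\Big\{\frac1{z_j},\frac R{|z|}\Big\}.
\end{equation}
A non-degenerate Gaussian variable has absolute moments of every order greater than $-1$. By H\"older's inequality, $\bbe|\xi_j/\xi_k|^{3/4}<\infty$ for $j,k\in J\setminus\{\ell\}$. Hence $\bbe R^{3/2}<\infty$. Also $\log\omega_\pm$ are integrable, so $u-\log|z|$ is bounded.

By \eqref{Hbound} and dominated convergence,
\[
	\partial_ju=\bbe\,\mathrm{Re}\frac{\omega_j}H,\qquad
	\partial_{jk}u=-\bbe\,\mathrm{Re}\frac{\omega_j\omega_k}{H^2},
\]
with the stated continuity. Both $\omega_j$ and $H$ lie in the closed first quadrant, so $\mathrm{Re}(\omega_j/H)\ge0$. Together with $\sum_jz_j\omega_j/H=1$, this proves (1). The bound in (2) follows from $|\omega_j/H|^2\le z_j^{-1/2}(R/|z|)^{3/2}$. Finally,
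\[
	\sum_{j\ne\ell}g_j^2D_{j\ell}\,\partial_{jj}u=-\bbe\,\mathrm{Re}\frac{\sum_{j\ne\ell}D_{j\ell}\xi_j}{H^2}.
\]
The numerator is centered and has variance $(D\Gamma D)_{\ell\ell}=0$. This proves (3).
\end{proof}

\subsection{Exclusion of triple ties}
The function $u$ is harmonic for the frozen dynamics, whichever agent leads. It increases strictly when the best value improves. We use this strict gain to absorb the variation of the coefficients.

\begin{theorem}\label{T:triple}
For every solution of \eqref{hard} with $X_0\in\cR$, almost surely $X_t\in\cR$ for all $t\ge0$. In particular, \eqref{loc} holds for all $t\ge0$.
\end{theorem}

\begin{proof}
By Lemma \ref{L:null} it suffices to show that $\zeta=\infty$. Fix $\by\in\cG$ such that $K=\cI(\by)$ has at least three elements. Apply Lemma \ref{L:barrier} to the points $(y^j)_{j\in K}$, with $g_j=\sigma\|\nabla f(y^j)\|$. Put
\[
	Z^j_t=f(X^j_t)-m_t,\qquad
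	a_{j\ell}(\bx)=\sigma^2\|\nabla f(x^j)\|^2\|x^j-x^\ell\|^2,\qquad j,\ell\in K .
\]
For $\eta\in(0,\frac12)$, choose an open ball $O$ around $\by$, with closure in $\cG$, on which
\[
	\cI\subset K,\qquad|Z|\le\eta,\qquad|a_{j\ell}-g_j^2D_{j\ell}|\le\eta\,g_j^2D_{j\ell}.
\]
While $X\in O$ and $\ell$ leads, the processes $f(X^j)$ have bounded drifts, variance rates $a_{j\ell}(X)$, and zero cross-variations. The balls can be taken to shrink with $\eta$, so the constants below do not depend on $\eta$.

\medskip
\emph{Step 1: a strictly subharmonic barrier.} Write $\mathcal L=\frac12\sum_{j\ne\ell}a_{j\ell}(\bx)\partial_{jj}$, with $\bx\in O$ as a parameter. In the relative interior of $F_\ell$ put
\[
	\theta_j=z_j/|z|,\qquad\theta=\min_{j\in J\setminus\{\ell\}}\theta_j .
\]
Since $|J|\ge3$, we have $\theta^2\le\frac12$. Lemma \ref{L:barrier}(2),(3) gives
\begin{equation}\label{Lu}
	|\mathcal Lu|\le C\eta\,\theta^{-1/2}|z|^{-2}.
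\end{equation}
For a constant $\Lambda>0$, define
\[
	v(z)=\sum_{j\in J}\psi(z_j/|z|),\qquad\psi(s)=-\int_0^se^{-\Lambda\sqrt r}\,dr .
\]
Then $\psi''(s)=\frac\Lambda2s^{-1/2}e^{-\Lambda\sqrt s}>0$, and
\[
	\mathcal Lv=\sum_{j\in J\setminus\{\ell\}}\Big[\tfrac12\psi''(\theta_j)\sum_{i\ne\ell}a_{i\ell}(\partial_i\theta_j)^2+\psi'(\theta_j)\mathcal L\theta_j\Big].
\]
In the first term we keep only $i=j$, for one $j$ with $\theta_j=\theta$. For this index, $\partial_j\theta_j=(1-\theta^2)/|z|\ge1/(2|z|)$. In the second term we use $|\psi'(\theta_j)|\le e^{-\Lambda\sqrt\theta}$ and $|\mathcal L\theta_j|\le C|z|^{-2}$. With $c,C$ independent of $\Lambda$, we get
\begin{equation}\label{Lv}
	\mathcal Lv\ge e^{-\Lambda\sqrt\theta}\big(c\Lambda\theta^{-1/2}-C\big)|z|^{-2}\ge c_1\theta^{-1/2}|z|^{-2},
\end{equation}
where $c_1>0$ once $\Lambda$ is fixed large enough.

Since $|\partial_jv|\le C/|z|$, we can fix $\varepsilon>0$ with $\varepsilon\sum_j|\partial_jv|\le1/|z|$. Set $w=u+\varepsilon v$. Then $w-\log|z|$ is bounded and $|\partial_jw|\le C/|z|$. For small $\eta$, \eqref{Lu} and \eqref{Lv} give
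\begin{equation}\label{Lw}
	\mathcal Lw\ge\tfrac12\varepsilon c_1|z|^{-2}.
\end{equation}

\emph{Step 2: It\^o's formula across a tie.} The times before $\zeta$ at which $X\in O$ are covered by countably many stochastic intervals on each of which, for some pair $\ell\ne\ell'$, all $Z^j$ with $j\ne\ell,\ell'$ are bounded away from zero. Consider one of them. Let $\Pi_\ell$ set the $\ell$-th coordinate to zero, and define
\[
	\bar u=u\circ\Pi_\ell+u\circ\Pi_{\ell'}-u\circ\Pi_\ell\circ\Pi_{\ell'},\qquad\bar w=\bar u+\varepsilon v,
\]
on $\{z\in[0,\infty)^K\mid z_j>0\text{ for }j\ne\ell,\ell'\}$. This makes sense because $|J|\ge3$. The function $\bar w$ is $C^1$, it is $C^2$ in the open orthant, and it agrees with $w$ on $F_\ell$ and $F_{\ell'}$. Each $\partial_{jj}\bar w$ is continuous where $z_j>0$ and is locally $O(z_j^{-1/2})$.

By the occupation formula, $d\langle Z^j\rangle$ does not charge $\{Z^j=0\}$, and $(Z^j)^{-1/2}$ is locally integrable against it. We may therefore apply It\^o's formula to $\bar w(Z+\delta(1,\dots,1))$ and let $\delta\searrow0$ by dominated convergence. Since $m$ has finite variation, this yields
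\begin{equation}\label{ito}
	dw(Z)=\sum_j\partial_j\bar w\,df(X^j)+\frac12\sum_j\partial_{jj}\bar w\,d\langle f(X^j)\rangle+\Big(\sum_j\partial_j\bar w\Big)(-dm).
\end{equation}

The measure $-dm$ is non-negative and is carried by $\{Z^\ell=Z^{\ell'}=0\}$. At such points every $\partial_j\bar u$ is a derivative of $u$ along one of the two faces. Lemma \ref{L:barrier}(1) then gives
\[
	\sum_j\partial_j\bar u\ge\frac1{|z|}\sum_jz_j\partial_j\bar u=\frac1{|z|}.
\]
By the choice of $\varepsilon$, the last term of \eqref{ito} is non-decreasing.

At almost every time, $Z$ lies in the relative interior of the leader's face, and the leader contributes nothing to the first two sums. By \eqref{Lw}, the drift of these sums is at least $\frac12\varepsilon c_1|Z|^{-2}-C|Z|^{-1}$. As $|Z|\le\eta$, this is at least $\frac14\varepsilon c_1|Z|^{-2}$ for small $\eta$. We now fix such an $\eta$, and with it $O$. The martingale part of \eqref{ito} has variance rate at most $C|Z|^{-2}$. Hence, for a small $\alpha>0$, the process $e^{-\alpha w(Z)}$ has a non-increasing finite-variation part while $X\in O$ and $t<\zeta$.

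\medskip
\emph{Step 3: conclusion.} Fix a rational $q$ and work on $\{q<\zeta,\ X_q\in O\}$. Let $\tau$ be the first exit time from $O$ after $q$. Stop the process at $\tau$, or when the third smallest value comes within $1/n$ of $m$. By Step 2, the stopped $e^{-\alpha w(Z)}$ is a non-negative local supermartingale from time $q$. The maximal inequality, conditionally on the past at time $q$, holds uniformly in $n$. Thus $e^{-\alpha w(Z)}$ is almost surely bounded on $[q,\zeta\wedge\tau)$. Since $e^{-\alpha w}\ge c|z|^{-\alpha}$, the process $|Z|$ stays away from zero there.

If $\zeta<\infty$, $X_\zeta\in O$ and $\cI(X_\zeta)=K$, then $Z_\zeta=0$, and $X$ stays in $O$ on $[q,\zeta]$ for some rational $q<\zeta$. This event is therefore null. For each $K$ with $|K|\ge3$, the set $\{\by\in\cG\mid\cI(\by)=K\}$ is covered by countably many of the balls attached to its own points. On $\{\zeta<\infty\}$, the point $X_\zeta$ belongs to one of these sets. Hence $\zeta=\infty$ almost surely.
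\end{proof}

\begin{remark}\label{R:aniso}
For anisotropic noise, the variance rate of $f(X^j)$ under the leader $\ell$ is $\sigma^2\sum_k(\partial_kf(x^j))^2(x^{j,k}-x^{\ell,k})^2$. In general this is not of the form $g_j^2D_{j\ell}$ with $D$ symmetric, and Lemma \ref{L:matrix} does not apply.
\end{remark}

\section{Emergence of the continuous model}\label{sec:4}

In this section, we prove that \eqref{hard} is well posed and is the limit of \eqref{model}.

\subsection{Uniqueness in law}
By Theorem \ref{T:triple}, at most two agents compete at a time. The difference of their values can be turned into a Brownian motion. Given that Brownian motion, the leader is known and the remaining equation is Lipschitz.

\begin{proposition}\label{P:uniq}
Two solutions of \eqref{hard} with the same initial law, concentrated on $\cR$, have the same law.
\end{proposition}

\begin{proof}
\emph{Step 1: local uniqueness.} We claim that every $\by\in\cR$ lies in an open ball $O$ with the following property. For each starting point $\bx\in O$, the law of a solution stopped on leaving $O$ is uniquely determined. If $|\cI(\by)|=1$, the coefficients are Lipschitz near $\by$ and the claim is classical.

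Suppose that $\cI(\by)=\{1,2\}$. Take $O$ with closure in $\cG$ such that $\cI\subset\{1,2\}$ on $O$. Let $Y=f(X^1)-f(X^2)$ and $e=\operatorname{sgn}Y$. The value of $e$ on $\{Y=0\}$ is irrelevant by Lemma \ref{L:null}. Until the exit from $O$,
\[
	dX=b_e(X)\,dt+S_e(X)\,dW,\qquad dY=c_e(X)\,dt+s_e(X)\,\nu_e(X)\cdot dW .
\]
Here $b_\pm,S_\pm,c_\pm,s_\pm,\nu_\pm$ are Lipschitz on $\overline O$, and $\nu_\pm$ are unit vectors in $\bbr^{Nd}$. The scalars
\[
	s_+=\sigma\|x^1-x^2\|\,\|\nabla f(x^1)\|,\qquad s_-=\sigma\|x^1-x^2\|\,\|\nabla f(x^2)\|
\]
are bounded away from zero.

Pass to the clock $r=\langle Y\rangle_t$, and mark the time-changed processes with a hat. Let $\hat\tau$ be the exit time in this clock. For a Brownian motion $\hat W$ and $k_\pm=c_\pm/s_\pm^2$, we have up to $\hat\tau$
\[
	d\hat X=s_e^{-2}b_e\,dr+s_e^{-1}S_e\,d\hat W,\qquad d\hat Y=k_e\,dr+\nu_e\cdot d\hat W .
\]
Take an independent real Brownian motion $B'$ and set
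\[
	dB=\nu_e\cdot d\hat W,\qquad dU=(I-\nu_e\nu_e^\top)\,d\hat W+\nu_e\,dB' .
\]
After $\hat\tau$, continue $(B,U)$ by independent Brownian increments and put $d\hat Y=dB$. By L\'evy's characterization, $(B,U)$ is a standard Brownian motion. Moreover $d\hat W=\nu_e(d\hat Y-k_e\,dr)+(I-\nu_e\nu_e^\top)\,dU$. Therefore, up to $\hat\tau$,
\begin{equation}\label{given}
	d\hat X=\Phi^0_e(\hat X)\,dr+\Phi^1_e(\hat X)\,d\hat Y+\Phi^2_e(\hat X)\,dU,\qquad e=\operatorname{sgn}\hat Y,
\end{equation}
with Lipschitz functions $\Phi^0_\pm,\Phi^1_\pm,\Phi^2_\pm$. Extend them to Lipschitz functions on $\bbr^{Nd}$.

Fix $r_0<\infty$. Since $k_\pm$ are bounded, there is an equivalent measure $\mathbb Q$ under which $(\hat Y,U)$ is a Brownian motion on $[0,r_0]$, and
\[
	\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int_0^{r_0\wedge\hat\tau}k_e(\hat X)\,d\hat Y-\frac12\int_0^{r_0\wedge\hat\tau}k_e(\hat X)^2\,dr\Big).
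\]
Under $\mathbb Q$, the coefficients of \eqref{given} are Lipschitz in $\hat X$, and are otherwise random only through the driving Brownian motion. Picard iteration thus expresses the stopped $\hat X$ as a measurable functional of $(\hat Y,U)$ that is the same for all solutions. The density $d\mathbb P/d\mathbb Q$ and the original clock $t=\int s_e(\hat X)^{-2}dr$ are then such functionals too. Letting $r_0\to\infty$ proves the claim.

\medskip
\emph{Step 2: gluing.} Let $\mathcal K\subset\cR$ be compact. Choose $\delta>0$ such that every closed ball of radius $\delta$ centered in $\mathcal K$ lies in a ball from Step 1. Put $T_0=0$. If $X_{T_n}\in\mathcal K$, let $T_{n+1}$ be the first time after $T_n$ at which $X$ has moved by $\delta$, or $T_n+1$ if that is earlier. Otherwise put $T_{n+1}=T_n$.

Conditionally on the path up to a bounded stopping time, the shifted process is almost surely again a solution \cite[Lemma 5.4.19]{KS}. By Step 1 and induction, the law of $X_{\cdot\wedge T_n}$ is uniquely determined for every $n$. If $X$ stays in $\mathcal K$ on $[0,T]$, then $T_n\ge T$ for large $n$, by continuity. So the laws of two solutions on $[0,T]$ agree on the paths that stay in $\mathcal K$. By Theorem \ref{T:triple}, the probability of these paths tends to one as $\mathcal K$ exhausts $\cR$.
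\end{proof}

\subsection{Convergence analysis}
We now obtain existence and convergence together.

\begin{theorem}\label{T:main}
Fix $N$ and an initial law on $\cR$ with a finite fourth moment.
\begin{enumerate}
	\item For every $\beta\in[0,\infty]$, equation \eqref{model} with $h=0$ has a solution, and its law is unique. In particular, this holds for \eqref{hard}.
	\item Let $h_n\ge0$ and $\beta_n\in[0,\infty]$ satisfy $(h_n,\beta_n)\to(0,\beta)$. Let $(X^n,P^n)$ and $(X,P)$ be the corresponding solutions of \eqref{model}. For every $T>0$, the pair $(X^n,P^n)$ converges in law to $(X,P)$ in $C([0,T];\bbr^{Nd})\times L^2(0,T;\bbr^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\beta=\infty$, uniqueness is Proposition \ref{P:uniq}. For $\beta<\infty$, solutions stay in $\cG$ by Lemma \ref{L:null}, and the coefficients are locally Lipschitz there.

Let $X^n$ be any solutions with parameters $(h_n,\beta_n)\to(0,\beta)$, and put
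\[
	V^n_t=\int_0^tP^n_s\,ds,\qquad A^{n,i}_t=\sigma^2\int_0^t\big\|P^n_s-X^{n,i}_{[s]_{h_n}}\big\|^2ds .
\]
We have $\|p^\beta(\bx)\|\le\max_i\|x^i\|$ for every $\beta$. The Burkholder--Davis--Gundy and Gronwall inequalities give $\sup_n\bbe\sup_{t\le T}\|X^n_t\|^4<\infty$ and $\bbe\|X^n_t-X^n_s\|^4\le C|t-s|^2$ on $[0,T]$. Hence $(X^n,V^n,A^n)$ is tight. By Skorokhod's theorem we may assume that, along a subsequence, it converges almost surely and locally uniformly to some $(X,V,A)$.

The processes $V$ and $A^i$ are locally Lipschitz. Let $\bar P$ and $a_i$ be progressive versions of their derivatives. The moment bound lets us pass to the limit in the martingale identities for the drift and the covariation. This gives the first line of \eqref{relaxed}, in the filtration of $(X,V,A)$. Also $P^n\to\bar P$ weakly in $L^2$ on every bounded interval. Weak lower semicontinuity of the norm gives $a_i\ge\sigma^2\|\bar P-X^i\|^2$.

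By Lemma \ref{L:null}, $|\cI(X_t)|=1$ for almost every $t$. The map $(\beta,\bx)\mapsto p^\beta(\bx)$ is continuous on $[0,\infty]\times\{|\cI|=1\}$, and $\{|\cI|=1\}$ is open. Therefore $P^n_t\to p^\beta(X_t)$ for almost every $t$, and in $L^2(0,T)$ by bounded convergence. It follows that
\[
	\bar P=p^\beta(X),\qquad a_i=\sigma^2\|p^\beta(X)-X^i\|^2 .
\]
Thus $X$ solves the martingale problem for \eqref{model} with parameters $(0,\beta)$, and is a solution. Taking $h_n>0$ proves existence. Uniqueness then gives convergence of the whole sequence.
\end{proof}

The authors of \cite{BHW} close by asking how the progress of optimization relates to the number of iterations. For small steps, the relation is as follows.

\begin{corollary}\label{C:progress}
In the setting of Theorem \ref{T:main}, run DCBO, that is, \eqref{iter} with $\beta=\infty$. As $h\to0$, the linear interpolation of $nh\mapsto f(p_0)-f(p_n)$ converges in law to $\frac14L(G)$ in $C([0,T])$. The fraction of iterations $n\le T/h$ that improve the best value tends to zero in probability.
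\end{corollary}

\begin{proof}
The first claim follows from Theorems \ref{T:triple} and \ref{T:main}, since $\bx\mapsto\min_if(x^i)$ is continuous. For the second, use the almost surely convergent versions from the last proof. For almost every $t$, the limit has a single best agent near time $t$. For small $h$, this agent leads the approximation at both $[t]_h$ and $[t]_h+h$. It does not move, so that iteration brings no improvement. Integrating over $t$ completes the proof.
\end{proof}

\section{Large swarms and global optimization}\label{sec:5}

In this section, we let $N$ vary as well. Fix $T>0$ and assume, besides Condition A, the following.

\medskip
\textbf{Condition B.} The function $f$ has a unique global minimizer $x^*$, and
\[
	f(x)\ge c\|x\|^2-C,\qquad|f(x)-f(y)|\le C(1+\|x\|+\|y\|)\|x-y\| .
\]
The initial positions are i.i.d.\ with an absolutely continuous law $\rho_{\mathrm{in}}$ that has a finite fourth moment.
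\medskip

The Rastrigin function is an example. We do not require $x^*\in\operatorname{supp}\rho_{\mathrm{in}}$. To compare swarms of different sizes, we record the empirical measure of the paths, the consensus point and the final best value:
\[
	\Xi^{h,\beta,N}=\Big(\frac1N\sum_i\delta_{X^i},\ P,\ \min_if(X^i_{[T]_h})\Big).
\]
This is a random element of the Polish space $\mathcal P(C([0,T];\bbr^d))\times L^2(0,T;\bbr^d)\times\bbr$.

\subsection{The mean-field counterpart}
For $\beta\in[0,\infty]$ and $\bar X_0\sim\rho_{\mathrm{in}}$, consider
\begin{equation}\label{mf}
\begin{gathered}
	d\bar X_t=\lambda(\pi^\beta_t-\bar X_t)\,dt+\sigma\|\pi^\beta_t-\bar X_t\|\,dW_t,\\
	\pi^\beta_t=\frac{\bbe[\bar X_te^{-\beta f(\bar X_t)}]}{\bbe[e^{-\beta f(\bar X_t)}]}\quad(\beta<\infty),\qquad\pi^\infty_t=x^* .
\end{gathered}
\end{equation}
There is at most one solution law $\mu^\beta$ with $\pi^\beta$ bounded on $[0,T]$; compare \cite{CCTT}. Indeed, for $\beta<\infty$ the functions $e^{-\beta f}$ and $xe^{-\beta f}$ are globally Lipschitz, and the denominator is bounded below by Jensen's inequality. Two solutions with the same $\bar X_0$ and $W$ thus satisfy $\|\pi_t-\pi'_t\|\le C\,\bbe\|\bar X_t-\bar X'_t\|$, and Gronwall's inequality applies. Existence will follow from Theorem \ref{T:mf}.

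The choice $\pi^\infty=x^*$ is explained by the next lemma. At positive times the population has full support, so its best point is $x^*$.

\begin{lemma}\label{L:supp}
Let $\bar P$ and $\kappa$ be bounded measurable deterministic functions on $[0,T]$, and let
\begin{equation}\label{lin}
	d\bar X=\lambda(\bar P-\bar X)\,dt+\sigma\big(\|\bar P-\bar X\|^2+\kappa^2\big)^{1/2}dW,\qquad\bar X_0\sim\rho_{\mathrm{in}}.
\end{equation}
Then the law of $\bar X_t$ has support $\bbr^d$ for every $t\in(0,T]$.
\end{lemma}

\begin{proof}
Change the measure as in Lemma \ref{L:null}. Then $\bar X_s=B(A_s)$, where $B$ is a Brownian motion with initial law $\rho_{\mathrm{in}}$ and $A'=\sigma^2(\|\bar P-\bar X\|^2+\kappa^2)$.

Fix $y\in\bbr^d$, choose $y_1,y_2\in\operatorname{supp}\rho_{\mathrm{in}}$ not collinear with $y$, and let $0<\varepsilon<\min_k\|y_k-y\|$. Write $O_\varepsilon$ for the open ball of radius $\varepsilon$ around $y$. Let $\mathcal T_k$ be a thin closed neighborhood of the segment $[y_k,y]$, with $O_\varepsilon$ removed. We can make the compact sets $\mathcal T_1,\mathcal T_2$ disjoint. Then, for at least one $k$,
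\[
	\delta:=\sigma^2\int_0^t\operatorname{dist}(\bar P_s,\mathcal T_k)^2\,ds>0 .
\]
Let $r_1>\delta$ exceed $t$ times the supremum of the rate $A'$ over positions in $\mathcal T_k\cup O_{2\varepsilon}$.

With positive probability, $B$ stays in $\mathcal T_k$ until it reaches $\overline{O_\varepsilon}$ at a time $r_0<\delta$, and then stays in $O_{2\varepsilon}$ until time $r_1$. On this event $A_t<r_1$. Also $A_t>r_0$, since otherwise $\bar X$ would stay in $\mathcal T_k$ on $[0,t]$ and we would have $A_t\ge\delta$. Hence $\bar X_t\in O_{2\varepsilon}$ with positive probability.
\end{proof}

The next proof follows the compactness method of \cite{Szn,HQ} and uses the quantitative Laplace principle of \cite{FKR}. It needs no continuity estimate for $p^\beta$.

\begin{theorem}\label{T:mf}
Let $h_n\ge0$ and $\beta_n\in[0,\infty]$, and suppose that $(h_n,\beta_n,N_n)\to(0,\beta,\infty)$. Then $\Xi^{h_n,\beta_n,N_n}\to(\mu^\beta,\pi^\beta,f(x^*))$ in probability.
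\end{theorem}

\begin{proof}
\emph{Step 1: tightness.} The weights defining $p^\beta$ favor small values of $f$, so the weighted mean of the $f(x^i)$ is at most their plain mean. Jensen's inequality and Condition B give
\[
	\|p^\beta(\bx)\|^2\le C\Big(1+\frac1N\sum_i\|x^i\|^2\Big),
\]
with $C$ independent of $\beta$ and $N$. The Burkholder--Davis--Gundy and Gronwall inequalities, averaged over $i$, then yield
\[
	\bbe\sup_{t\le T}\|P^n_t\|^4+\frac1{N_n}\sum_i\bbe\sup_{t\le T}\|X^{n,i}_t\|^4\le C
\]
and $N_n^{-1}\sum_i\bbe\|X^{n,i}_t-X^{n,i}_s\|^4\le C|t-s|^2$.

Let $\mu_n$ be the empirical measure of the paths, and put
\begin{gather*}
	V^n_t=\int_0^tP^n_s\,ds,\qquad Q^n_t=\int_0^t\|P^n_s\|^2ds,\\
	R_n=\sup_{t\le T}\|P^n_t\|+\int\sup_{t\le T}\|x_t\|^4\,\mu_n(dx).
\end{gather*}
The mean measures $\bbe\mu_n$ are tight, and so $(\mu_n,V^n,Q^n,R_n)$ is tight. Along a subsequence, we may assume that it converges almost surely to some $(\mu,V,Q,R)$. The functions $\bar P=V'$ and $\kappa^2=Q'-\|\bar P\|^2\ge0$ are almost surely bounded.

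\medskip
\emph{Step 2: the limit equation.} Take $\varphi\in C_c^\infty(\bbr^d)$, times $s<t$, and a bounded continuous functional $\Psi$ of the path on $[0,s]$. Define
\begin{align*}
	\mathcal A_r\varphi(x)&=\lambda(V'_r-x)\cdot\nabla\varphi(x)+\tfrac{\sigma^2}2\big(\|x\|^2-2x\cdot V'_r+Q'_r\big)\Delta\varphi(x),\\
	\Theta(\mu,V,Q)&=\int\Psi(x)\Big[\varphi(x_t)-\varphi(x_s)-\int_s^t\mathcal A_r\varphi(x_r)\,dr\Big]\mu(dx).
\end{align*}
It\^o's formula, the independence of the $W^i$ and Step 1 give
\[
	\bbe|\Theta(\mu_n,V^n,Q^n)|\le C\big(N_n^{-1/2}+h_n^{1/2}\big).
\]
For almost every sample point, $(V^n)'$ and $(Q^n)'$ are bounded uniformly in $n$ and converge weakly. The integrands in $\Theta$ are then uniformly bounded and converge uniformly on compact sets of paths. Hence $\Theta(\mu,V,Q)=0$ almost surely. We apply this to a countable determining family of $(\varphi,s,t,\Psi)$. For almost every sample point, $\mu$ is therefore the law of the solution of \eqref{lin}, with $\bar P$ and $\kappa$ fixed at that sample point.

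\medskip
\emph{Step 3: the consensus point.} Fix such a sample point and $t\in(0,T]$. The marginal $\rho_n$ of $\mu_n$ at time $[t]_{h_n}$ converges weakly to the marginal $\mu_t$, with bounded fourth moments. By Lemma \ref{L:supp}, $\liminf_n\rho_n(O)>0$ for every non-empty open set $O$. Taking $t=T$ shows that the final best value tends to $f(x^*)$.

If $\beta<\infty$, then $P^n_t$ converges to the softmin point of $\mu_t$, by uniform integrability. If $\beta=\infty$, fix $\varepsilon>0$ and put
\[
	2\gamma=\inf_{\|x-x^*\|\ge\varepsilon}f(x)-f(x^*)>0,\qquad O=\{f<f(x^*)+\gamma\}.
\]
Splitting the weighted mean at distance $\varepsilon$ from $x^*$ gives, for large $n$,
\[
	\|P^n_t-x^*\|\le\varepsilon+\frac{e^{-\beta_n\gamma}}{\rho_n(O)}\int\|x-x^*\|\,\rho_n(dx).
\]
This also holds when $\beta_n=\infty$. Thus $P^n_t\to x^*$.

In both cases $P^n$ converges in $L^2(0,T)$, by bounded convergence. Hence $\kappa=0$, and $\mu$ is the law of a solution of \eqref{mf}. The limit is unique and deterministic, so the whole sequence converges in probability.
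\end{proof}

\subsection{Uniform consistency of the discretization}
We now have a limit for every $(\beta,N)$ in the compact set $[0,\infty]\times\{2,3,\dots,\infty\}$. This gives uniformity. Let $\mathsf d$ be any metric for weak convergence of the laws of $\Xi$, for example the bounded Lipschitz metric.

\begin{theorem}\label{T:unif}
Under Conditions A and B, for all $\lambda,\sigma,T>0$,
\[
	\lim_{h\searrow0}\ \sup_{N\ge2}\ \sup_{\beta\in[0,\infty]}\
	\mathsf d\big(\mathrm{Law}(\Xi^{h,\beta,N}),\,\mathrm{Law}(\Xi^{0,\beta,N})\big)=0 .
\]
\end{theorem}

\begin{proof}
Otherwise the distance stays above a positive constant along some sequence $(h_n,\beta_n,N_n)$ with $h_n\to0$. Passing to a subsequence, we may assume that $\beta_n$ converges in $[0,\infty]$, and that $N_n$ is constant or tends to infinity. Apply Theorem \ref{T:main} in the first case and Theorem \ref{T:mf} in the second. In either case $\Xi^{h_n,\beta_n,N_n}$ and $\Xi^{0,\beta_n,N_n}$ have the same limit in law, a contradiction.
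\end{proof}

Theorem \ref{T:mf} also resolves, qualitatively, the dilemma described in \cite[Section 2.1]{BHW}. The guarantee of global optimization survives any further increase of $N$ or $\beta$ at a fixed step size.

\begin{corollary}\label{C:global}
Assume Conditions A and B, and let $2\lambda>(d-2)\sigma^2$. For every $\varepsilon>0$ there are $T,h_0,\beta_0,N_0\in(0,\infty)$ such that the iterates \eqref{iter} satisfy
\[
	\mathbb P\Big[\#\big\{i\ \big|\ \|x^i_{\lfloor T/h\rfloor}-x^*\|<\varepsilon\big\}\ge(1-\varepsilon)N\Big]\ge1-\varepsilon
\]
for all $h\in(0,h_0]$, $\beta\in[\beta_0,\infty]$ and $N\ge N_0$.
\end{corollary}

\begin{proof}
For \eqref{mf} with $\beta=\infty$, It\^o's formula gives
\[
	\|\bar X_t-x^*\|=\|\bar X_0-x^*\|\exp\Big(-\Big(\lambda-\frac{(d-2)\sigma^2}2\Big)t+\sigma B_t\Big)
\]
for a real Brownian motion $B$. Choose $T$ with $\mathbb P[\|\bar X_T-x^*\|<\varepsilon]>1-\varepsilon$. If no thresholds existed, the claim would fail along a sequence $(h_n,\beta_n,N_n)\to(0,\infty,\infty)$. This contradicts Theorem \ref{T:mf} and the portmanteau theorem.
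\end{proof}

\section{Conclusion}\label{sec:6}

Isotropic DCBO is the Euler scheme of an SDE that is well posed in law, and the same SDE is the zero-temperature limit of CBO. In this model the best value improves only at ties, through a local time, and the Euclidean form of the noise keeps a third agent out of every tie. As a result, the continuous description of CBO is valid in law uniformly in the temperature and the swarm size. Two questions are left open. One is a rate in Theorem \ref{T:unif}. The other is well-posedness for the anisotropic and mixed swarms of \cite{BHW}, where our barrier is unavailable by Remark \ref{R:aniso}.

\begin{thebibliography}{99}

\bibitem{BP} R. F. Bass and \'E. Pardoux, \emph{Uniqueness for diffusions with piecewise constant coefficients}, Probab. Theory Related Fields 76 (1987).

\bibitem{BM} S. Bellavia and G. Malaspina, \emph{A discrete consensus-based global optimization method with noisy objective function}, arXiv:2408.10078.

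\bibitem{BDY} P. Bianchi, R.-A. Dragomir and Y. Yesbay, \emph{A continuous-time limit for particle swarm optimization}, arXiv:2610.07373.

\bibitem{BHW} J. Byeon, S.-Y. Ha and J.-H. Won, \emph{Discrete consensus-based optimization}, arXiv:2403.03430.

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. 28 (2018).

\bibitem{FIKP} E. R. Fernholz, T. Ichiba, I. Karatzas and V. Prokaj, \emph{Planar diffusions with rank-based characteristics and perturbed Tanaka equations}, Probab. Theory Related Fields 156 (2013).

\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim. 34 (2024).

\bibitem{GK} H. Gu\'erin and N. Krell, \emph{Well-posedness of state-dependent rank-based interacting systems}, arXiv:2601.06383.

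\bibitem{HHK} M. Herty, H. Huang and H. Kouhkouh, \emph{Convergence of time-discrete finite particle consensus based optimization in Hilbert spaces}, arXiv:2608.23066.

\bibitem{HQ} H. Huang and J. Qiu, \emph{On the mean-field limit for the consensus-based optimization}, Math. Methods Appl. Sci. 45 (2022).

\bibitem{IK} T. Ichiba and I. Karatzas, \emph{Degenerate competing three-particle systems}, arXiv:2006.04970.

\bibitem{IKS} T. Ichiba, I. Karatzas and M. Shkolnikov, \emph{Strong solutions of stochastic equations with rank-based coefficients}, Probab. Theory Related Fields 156 (2013).

\bibitem{KST} D. Kalise, A. Sharma and M. V. Tretyakov, \emph{Consensus-based optimization via jump-diffusion stochastic differential equations}, Math. Models Methods Appl. Sci. 33 (2023).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

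\bibitem{KHJK} D. Ko, S.-Y. Ha, S. Jin and D. Kim, \emph{Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises}, arXiv:2107.14383.

\bibitem{Nad} N. Nadirashvili, \emph{Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 24 (1997).

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. 27 (2017).

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Sar} A. Sarantsev, \emph{Triple and simultaneous collisions of competing Brownian particles}, Electron. J. Probab. 20 (2015).

\bibitem{Sch} I. J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. 44 (1938).

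\bibitem{Szn} A.-S. Sznitman, \emph{Topics in propagation of chaos}, Lecture Notes in Math. 1464, Springer, 1991.

\bibitem{VW} S. R. S. Varadhan and R. J. Williams, \emph{Brownian motion in a wedge with oblique reflection}, Comm. Pure Appl. Math. 38 (1985).

\end{thebibliography}

\end{document}
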